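# SELF-PROMPTING ON MARKOVIAN DATA: A RETRIEVED TASK IS FORGOTTEN AT A PERCOLATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes predictor for a library of $K$ random binary Markov chains learns from a prompt of length $n$ when $n/K$ is small, and retrieves a library task when $n/K$ is large. We ask how long it keeps a task when it is repeatedly prompted with its own output. For bounded $n/K$, the task is lost after order $n$ rounds. When $n/K\to\infty$, forgetting begins after $n\exp((\lambda_c/4+o(1))\,n/K)$ rounds, where $\lambda_c\approx1.436$ is the critical intensity of planar continuum percolation. We determine the limiting joint law of the initial and current task at every exponential time scale. A task is either retained or replaced by an independent one, and the probability of replacement is a percolation probability. The replacement follows the prior reweighted by the local density of the infinite cluster. On these time scales, iterated in-context learning therefore elicits a distorted version of the prior.

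## 1 INTRODUCTION

A pretrained sequence model can respond to a prompt by recognizing a task from pretraining or by estimating a new one. These modes of in-context learning (ICL) are known as *task retrieval* and *task learning* (Pan et al., 2023; Lin & Lee, 2024). Which one prevails depends on task diversity and prompt length (Raventós et al., 2023; Park et al., 2025). For $K$ random binary Markov chains, Anonymous (2026) makes this quantitative. The finite-prior Bayes predictor is within $O(K^{-1/2})$ of the uniform-prior predictor when $n/K$ is small, and it approaches the most likely pretraining task when $n/K$ is large.

These guarantees concern one prediction, and in one prediction the modes are nearly alike. The task retrieved for a fresh prompt is itself within $O(K^{-1/2})$ of the true task, so the two predictors still differ by only $O(K^{-1/2})$ in the retrieval regime (Remark D.2). We study a setting in which the modes behave very differently. Let the model write a new sequence, use that sequence as its next prompt, and repeat. *How long does the original task survive, and what replaces it?*

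This procedure is an instance of iterated learning. For Bayesian agents it eventually converges to the prior (Griffiths & Kalish, 2007), and it has been used to elicit the priors of language models (Zhu & Griffiths, 2024). Eventual convergence does not say what happens as the prompt length and the library grow together. In that limit the model must move between tasks across random gaps, and the answer depends on whether the gaps that it can cross connect the library. Appendix A discusses earlier work.

**Our contributions.**

- **A sharp threshold for forgetting.** For bounded $n/K$, forgetting takes order $n$ rounds (Theorem 3.2). For $n/K\to\infty$, its onset is delayed by the factor $\exp((\lambda_c/4+o(1))n/K)$ (Corollary 3.4). The ratio may diverge arbitrarily slowly.
- **The complete limit law.** We identify which tasks are forgotten, with what probability, and what replaces them (Theorem 3.3). The result covers initial prompts from both pretraining tasks and unseen tasks, with no regularity condition on the prompts.
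- **Conditions for transfer to trained models.** Starting from a pretraining task, any predictor with excess risk $o(1/t)$ per round obeys the same laws for $t$ rounds. This order cannot be improved (Proposition 3.5).

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $|V|$ for the area or cardinality of $V$, and $\mathrm{kl}$ for the Kullback–Leibler (KL) divergence between Bernoulli laws. Rectangles are axis-parallel. Positive constants $c,C$ may change between lines. The symbols $O_P$ and $o_P$ denote orders in probability.

## 2 PROBLEM SETUP

**Markov tasks.** A task is a point $x=(p,q)\in\Theta:=(0,1)^2$. Its chain moves from $0$ to $1$ with probability $p$ and from $1$ to $0$ with probability $q$. Its stationary law is $(\pi_0,\pi_1)=(q,p)/(p+q)$. As in Anonymous (2026), the library $x_1,\dots,x_K$ is i.i.d. uniform on $\Theta$. A pretraining sequence follows a uniformly chosen library task, with a fixed positive initial law $(\mu_0,\mu_1)$.

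Our prompts have length $n$ and begin with $0$. Let $P_x$ be their law under task $x$, and put $P_k=P_{x_k}$. For a prompt $s$, let $N_{ij}$ count its transitions $i\to j$, and put $N_i=N_{i0}+N_{i1}$. Its empirical task is $\hat x(s)=(\hat p,\hat q)=(N_{01}/N_0,\,N_{10}/N_1)$, with $0/0=0$.

**Bayes predictor.** The finite-prior predictor $f_K^*$ returns the conditional probability, under the pretraining law, that the next token is $1$. It averages the library's transition probabilities with the posterior weights
$$\alpha_k(s)=\frac{P_k(s)}{\sum_l P_l(s)}.$$
Replacing the library by the uniform prior on $\Theta$ gives $f^*_{\rm unif}$.

**Self-prompting.** The token $0$ marks the beginning of each new prompt, so no separator token is needed.

**Definition 2.1.** *Given a predictor $f$ and a prompt $s^{(i)}$, sample a continuation from $f$ token by token. The next prompt $s^{(i+1)}$ consists of the first generated $0$ and the $n-1$ tokens after it. All earlier text is then discarded.*

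The initial prompt is $s^{(0)}\sim P_X$. In a *seen start*, $X$ is uniform on the library. In an *unseen start*, $X$ is uniform on $\Theta$ and independent of the library. The task displayed after $t$ rounds is $Y_t=\hat x(s^{(t)})$. Except in Section 3.3 and Appendix E, the predictor is $f_K^*$.

We let $K\to\infty$, with $n$ and $t\ge2$ depending on $K$. We write $(X,Y_t)\Rightarrow\Gamma$ if the conditional law of $(X,Y_t)$ given the library converges weakly to $\Gamma$ in probability.

## 3 MAIN RESULTS

Section 3.1 introduces the quantities in the limit law. Section 3.2 treats the Bayes predictor, and Section 3.3 treats its approximations.

### 3.1 Preliminary Setup

We first record the Gibbs-sampler representation of Griffiths & Kalish (2007) in our setting.

**Lemma 3.1.** *Self-prompting can be realized by alternately drawing $J_{i+1}\sim\alpha(s^{(i)})$ and $s^{(i+1)}\sim P_{J_{i+1}}$. The transition matrix of $(J_i)$,*
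$$Q_{kl}=\sum_s\frac{P_k(s)P_l(s)}{\sum_jP_j(s)},\tag{1}$$
*is stochastic, symmetric and positive semidefinite.*

**Task density.** The Fisher information per token and its norm are
$$I(x)=\operatorname{diag}\Big(\frac{\pi_0}{p(1-p)},\frac{\pi_1}{q(1-q)}\Big),\qquad\|v\|_x^2=v^\top I(x)v.$$
Measured in this norm, the density of the library near $x$ is proportional to
$$w(x):=\frac8{\sqrt{\det I(x)}}=8(p+q)\sqrt{(1-p)(1-q)}.\tag{2}$$
The function $w$ is log-concave, and its maximum is $w(\tfrac12,\tfrac12)=4$. It is analytic and nonconstant, so its level sets have zero area.

**Continuum percolation.** Take a planar Poisson process of intensity $\lambda$, and join points at distance at most $1$. This is the Gilbert graph. Let $\lambda_c$ be the critical intensity for the existence of an infinite cluster. Simulations give $\lambda_c\approx1.436$ (Mertens & Moore, 2012), but our proofs do not use this value.

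Let $\theta(\lambda)$ be the probability that a point added at the origin belongs to an infinite cluster. Let $\theta^\circ(\lambda)$ be the probability that, with no point added, the Poisson point nearest the origin belongs to one. Set $\theta(\infty)=\theta^\circ(\infty)=1$.

### 3.2 Forgetting by the Finite-Prior Bayes Predictor

We begin with the learning regime, which serves as the baseline.

**Theorem 3.2 (Task learning).** *Suppose $n\to\infty$ and $n=O(K)$. For either start:*

*(i) If $t/n\to0$, then $(X,Y_t)\Rightarrow dx\,\delta_x(dy)$.*

*(ii) If $t/n\to\infty$, then $(X,Y_t)\Rightarrow dx\,dy$.*

For fixed $n$ and $t$, the prompt chain of $f_K^*$ converges to that of $f^*_{\rm unif}$ as $K\to\infty$. The same time scale therefore holds for $f^*_{\rm unif}$. Our main result shows how it changes under retrieval.

**Theorem 3.3 (Task retrieval).** *Suppose $K\to\infty$, $n/K\to\infty$, and*
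$$\frac Kn\log\frac tn\to a\in[-\infty,\infty],\qquad\frac Kn\log t\to b\in[0,\infty].\tag{3}$$
*Define*
$$\Omega=\{x\in\Theta:aw(x)>\lambda_c\},\qquad g=\theta(bw)\,\mathbf 1_\Omega,\qquad g^\circ=\theta^\circ(bw)\,\mathbf 1_\Omega.$$

*(i) If $a\le\lambda_c/4$, then $(X,Y_t)\Rightarrow dx\,\delta_x(dy)$ for either start.*

*(ii) If $a>\lambda_c/4$, then*
$$(X,Y_t)\Rightarrow dx\left[(1-\gamma(x))\,\delta_x(dy)+\gamma(x)\,\frac{g(y)\,dy}{\int_\Theta g}\right],\tag{4}$$
*where $\gamma=g$ for a seen start and $\gamma=g^\circ$ for an unseen start.*

Passing to subsequences on which the second limit in (3) exists gives the threshold.

**Corollary 3.4.** *Let $K\to\infty$, $n/K\to\infty$, and $t=\lceil ne^{an/K}\rceil$ for a fixed $a\ge0$. If $a\le\lambda_c/4$, then $\mathbb E\|Y_t-X\|\to0$. Otherwise, $\liminf\mathbb E\|Y_t-X\|>0$.*

Both theorems are proved in Appendix D. We comment on their meaning first.

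- **Where forgetting begins.** The region $\Omega$ is convex. It appears at the fair coin when $a$ passes $\lambda_c/4\approx0.359$, and it reaches a task $x$ at $a=\lambda_c/w(x)$. For every finite $a$, a positive fraction of tasks is retained.

- **What replaces a task.** In the limit, a forgotten task has no influence on its replacement. The replacement nevertheless has density proportional to $g$, which is never the uniform prior on $\Theta$ when $a$ is finite. Runs that leave their starting points thus agree on a common distribution, which gives no weight to nearly alternating or nearly constant chains.

- **Why there are two exponents.** The prompt laws of two tasks at Fisher distance $d$ have overlap about $e^{-nd^2/8}$. Neighboring tasks have $d^2$ of order $1/K$. The exponent $b$ determines which gaps can be crossed once, as needed to leave a small cluster. Crossing $\Theta$ requires order $K$ diffusive steps, and $a$ determines which gaps can be crossed that often. The factor $n/K$ between $t/K$ and $t/n$ does not affect (3).

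- **A second transition at $n\asymp K\log K$.** Fix a finite $a>\lambda_c/4$. If $K\ll n\ll K\log K$, then $b=\infty$, and almost every task in $\Omega$ is replaced by a uniform point of $\Omega$. If $n\gg K\log K$, then $b=a$. The probability of forgetting a seen task near $x$ is then exactly the percolation function $\theta(aw(x))$ in the limit.

**Takeaway:** A predictor that learns keeps a task for order $n$ rounds. A predictor that retrieves keeps it longer by a factor exponential in $n/K$, until the library percolates.

### 3.3 When Does a Trained Model Forget in the Same Way?

Fix the library, and let $f$ be a predictor with values in $(0,1)$, defined at all context lengths. Draw a pretraining sequence conditioned on $s_1=0$. Treat $s_{1:n}$ as the prompt, and let $\sigma$ be the position at which the next prompt is complete. The excess risk of one round is
$$\mathcal R(f)=\mathbb E\sum_{m=n}^{\sigma-1}\mathrm{kl}\big(f_K^*(s_{1:m})\,\|\,f(s_{1:m})\big).$$
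In terms of the per-position excess risks $\epsilon_{K,m}$ of Anonymous (2026), $\mathcal R(f)\le\mu_0^{-1}\sum_{m\ge n}\epsilon_{K,m}$. If $f$ never completes a round, we regard its prompt chain as stopped.

**Proposition 3.5.** *Consider a seen start.*

*(i) The laws of $(X,s^{(0)},\dots,s^{(t)})$ under $f$ and $f_K^*$ differ by at most $\sqrt{t\mathcal R(f)/2}$ in total variation. Thus Theorems 3.2 and 3.3 hold for $f$ if $t\mathcal R(f)\to0$ in probability.*

*(ii) For every $\delta\in(0,1)$, there is a predictor with $\mathcal R(f)\le-\log(1-\delta)$ for which the law of $(X,s^{(t)})$ is within $(1-\delta)^t$ of a product law in total variation.*

The proof is in Appendix E. Part (i) needs no restriction on $n/K$, because the Bayes chain never leaves the pretraining distribution. By part (ii), an excess risk exponentially small in $n/K$ can already change the exponent of the forgetting time.

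**Takeaway:** Pretraining loss certifies the long memory of retrieval only when the excess risk is exponentially small.

## 4 CONCLUSION

Retrieval and learning give similar single predictions on binary Markov data, but very different behavior under self-prompting. In the retrieval regime, the onset of forgetting, its probability and its outcome are all determined by continuum percolation in the Fisher metric. Our results are asymptotic, and we do not claim that practical training reaches the accuracy required by Proposition 3.5. Finite-size corrections and larger alphabets remain to be studied.

# Appendices

## A RELATED WORK

**Iterated learning.** Diaconis et al. (2008) show that the beta–binomial Gibbs sampler with $n$ observations needs order $n$ steps. Theorem 3.2 recovers this scale for a random finite prior over Markov chains, with as few as order $n$ tasks. Rafferty et al. (2014) bound convergence times for discrete language models. Chazelle & Wang (2016) show that lengthening the training sessions can preserve a hypothesis indefinitely. These works do not consider a growing random library. To our knowledge, neither the threshold nor the law (4) has appeared before.

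**Hopping in random media.** The principle that percolation controls a network with widely varying conductances is due to Ambegaokar et al. (1971). Newman & Stein (1995) relate walks in such environments to invasion percolation. Caputo & Faggionato (2007) study mixing on point processes with a fixed jump kernel.

The closest rigorous result is that of Faggionato (2023). It identifies a percolation constant in the low-temperature diffusivity of Mott's walk in a stationary medium, with the infinite-volume limit taken first. Our use of subcritical test functions and supercritical paths follows this tradition. Here the volume, the inverse temperature $n/K$ and the time diverge together, the medium is inhomogeneous, and we obtain the law of the walk's position. The two exponents in (3) arise from this joint limit. The paths in Lemma C.2 use the construction of Dirr et al. (2010).

## B ESTIMATES FOR ONE ROUND

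### B.1 Proof of Lemma 3.1 and Energy Bounds

By the chain rule, sampling from $f_K^*$ after $s$ is equivalent to drawing $k\sim\alpha(s)$ and continuing with chain $k$. This chain reaches $0$ almost surely. By the strong Markov property, the new prompt has law $P_k$. This gives (1), which is a Gram matrix with unit row sums. ∎

Define the overlap $O(x,y)=\sum_s\min\{P_x(s),P_y(s)\}$, and put $O_{kl}=O(x_k,x_l)$. By (1), $Q_{kl}\le O_{kl}$. For $\psi\in\mathbb R^K$, set
$$\bar\psi(s)=\sum_k\alpha_k(s)\psi_k,\qquad e_k=\sum_sP_k(s)\big(\psi_k-\bar\psi(s)\big)^2.$$
Expanding the squares gives
$$\mathcal E(\psi):=\psi^\top(\mathrm{Id}-Q)\psi=\frac12\sum_{k,l}Q_{kl}(\psi_k-\psi_l)^2=\sum_ke_k.\tag{5}$$

**Lemma B.1.** *For all $\psi$, $k$, $l$ and $t\ge1$,*
$$\|Q^t\psi-\psi\|^2\le t\,\mathcal E(\psi),\qquad\mathcal E(Q^t\psi)\le\|\psi\|^2/t,\tag{6}$$
$$\sqrt{O_{kl}}\,|\psi_k-\psi_l|\le\sqrt{e_k}+\sqrt{e_l}.\tag{7}$$

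*Proof.* Each eigenvalue $\lambda\in[0,1]$ satisfies $(1-\lambda^t)^2\le t(1-\lambda)$ and $(1-\lambda)\lambda^{2t}\le1/t$. This proves (6). For (7), write $\psi_k-\psi_l=(\psi_k-\bar\psi)+(\bar\psi-\psi_l)$ and apply the triangle inequality in $L^2(\min\{P_k,P_l\})$. ∎

### B.2 Overlap of Nearby Tasks

Under $P_x$, the quantities $M_0=N_{01}-pN_0$ and $M_1=N_{10}-qN_1$ are martingales with increments bounded by $1$. Since $|N_{01}-N_{10}|\le1$,
$$(p+q)\,|N_0-(n-1)\pi_0|=|pN_0-qN_1|\le1+|M_0|+|M_1|.$$
Also, $\hat x-x=(M_0/N_0,M_1/N_1)$ when both counts are positive. Azuma's inequality therefore gives, uniformly for $x$ in a compact subset of $\Theta$,
$$P_x\Big(\Big|\frac{N_0}{n-1}-\pi_0\Big|+\|\hat x-x\|>r\Big)\le Ce^{-cnr^2}\qquad(r>0).\tag{8}$$

**Lemma B.2.** *Fix a compact $\Lambda\subset\Theta$ and $\varepsilon\in(0,1)$. There are $\delta,c,C>0$ such that the following holds for $x\in\Lambda$, $y\in\Theta$ and $d=\|y-x\|_x$. If $\|y-x\|\le\delta$, then*
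$$c\,e^{-(1+\varepsilon)nd^2/8}\le O(x,y)\le C\,e^{-(1-\varepsilon)nd^2/8}.$$
*Otherwise, $O(x,y)\le Ce^{-cn}$.*

*Proof.* Write $T^x$ for the transition matrix of $x$, and let $h_i=-\log\sum_j(T^x_{ij}T^y_{ij})^{1/2}\ge0$. Normalizing the rows of the entrywise geometric mean defines a Markov law $\tilde P$ with
$$\sqrt{P_x(s)P_y(s)}=\tilde P(s)\,e^{-N_0h_0-N_1h_1}.$$
Bound $\min\{P_x,P_y\}$ by this expression when $N_i\ge(1-\varepsilon/2)(n-1)\pi_i(x)$ for both $i$, and by $P_x$ otherwise. By (8),
$$O(x,y)\le\exp\Big(-(1-\varepsilon/2)(n-1)\sum_i\pi_i(x)h_i\Big)+Ce^{-c_1n},$$
where $c_1$ depends only on $\Lambda$ and $\varepsilon$.

Taylor expansion gives $\sum_i\pi_ih_i=(1+o(1))d^2/8$ uniformly as $y\to x$. Moreover,
$$h_i\ge\tfrac12\sum_j\Big(\sqrt{T^x_{ij}}-\sqrt{T^y_{ij}}\Big)^2,$$
so $\sum_i\pi_ih_i\ge c\|x-y\|^2$ for every $y$. Both upper bounds follow on taking $\delta$ small, in particular so that $d^2/8\le c_1$ when $\|x-y\|\le\delta$.

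For the lower bound, let $m=(x+y)/2$, and let $\kappa_i$ be the KL divergence of row $i$ of $T^m$ from row $i$ of $T^y$. Under $P_m$, the variable $\log(P_m/P_y)$ equals $\sum_iN_i\kappa_i$ plus a martingale with increments bounded by $Cd$. For small $\delta$,
$$\kappa_i\le Cd^2,\qquad\sum_i\pi_i(m)\kappa_i\le(1+\varepsilon/2)d^2/8.$$
The same statements hold with $x$ in place of $y$. By (8) and Chebyshev's inequality, with $P_m$-probability at least $1/2$ both log-likelihood ratios are at most
$$(1+\varepsilon/2)nd^2/8+C\sqrt n\,d\le(1+\varepsilon)nd^2/8+C'.$$
Sum $\min\{P_x,P_y\}$ over this event. ∎

## C PERCOLATION OF THE TASK LIBRARY

We use three standard facts about the planar Gilbert graph (Meester & Roy, 1996, Chapter 3; Penrose & Pisztora, 1996; Penrose, 2003, Chapters 9–10).

- **(P1)** We have $0<\lambda_c<\infty$. On $(\lambda_c,\infty)$, the function $\theta$ is positive and continuous, and it tends to $1$ at infinity.
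- **(P2)** For $\lambda<\lambda_c$, the diameter of the cluster of an added point has an exponential tail.
- **(P3)** Fix $\lambda>\lambda_c$ and $c\in(0,1)$. With probability tending to one as $L\to\infty$, the graph induced on a square of side $L$ has exactly one component of diameter at least $cL$.

Diameters are Euclidean.

### C.1 A Poisson Representation

Let $\mathcal P$ be a unit-intensity Poisson process on $\mathbb R^2$. Let $R$ be the side length at which the growing square $[0,R]^2$ meets its $(K+1)$st point. Label the $K$ interior points $z_1,\dots,z_K$ in random order. Then the points $x_k=z_k/R$ are i.i.d. uniform on $\Theta$, and $R^2/K\to1$ almost surely. We use this realization of the library.

For $\xi\in\Theta$ and $u>0$, let $G(\xi,u)$ join $z,z'\in\mathcal P$ when $\|z-z'\|_\xi^2\le8u$. Let $\mathcal C(\xi,u)$ be the set of points in its infinite clusters, and put $\mathcal C(\xi,\infty)=\mathcal P$. The map $I(\xi)^{1/2}/\sqrt{8u}$ turns $G(\xi,u)$ into a Gilbert graph of intensity $uw(\xi)$.

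We say that a random set $A\subset[K]$ has *density* $h$ if, for every rectangle $V\subset\Theta$,
$$K^{-1}|\{k\in A:x_k\in V\}|\to\int_Vh\quad\text{in probability}.$$
By the spatial ergodic theorem, $\{k:z_k\in\mathcal C(\xi,u)\}$ has the constant density $\theta(uw(\xi))$.

We say that a random vector $\psi\in[0,1]^K$ is *flat on $A$* if $\min_c\sum_{k\in A}|\psi_k-c|=o_P(K)$.

**Lemma C.1.** *Suppose $n/K\to\infty$. Fix $\xi\in\Theta$ and $0<u<u'$. There are a neighborhood $U$ of $\xi$ and $c>0$ such that, almost surely for large $K$, the following hold whenever $x_k\in U$, $l\in[K]$ and $v=z_k-z_l$:*
$$\|v\|_\xi^2\le8u\ \Longrightarrow\ O_{kl}\ge e^{-u'n/K},\tag{9}$$
$$\|v\|_\xi^2>8u'\ \Longrightarrow\ O_{kl}\le e^{-un/K-\|v\|^2}+e^{-cn}.\tag{10}$$

*Proof.* Choose $\varepsilon$ with $(1+\varepsilon)^2u<u'$ and $(1-\varepsilon)^2u'>u$. For small $U$ and large $K$, the quantity $n\|x_k-x_l\|_{x_k}^2$ is within a factor $1\pm\varepsilon$ of $(n/K)\|v\|_\xi^2$. Apply Lemma B.2. In the case of (10), use that $(1-\varepsilon)^2\|v\|_\xi^2/8\ge u+c'(1+\|v\|^2)$ for some $c'>0$. The constants are absorbed because $n/K\to\infty$. ∎

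### C.2 Functions of Small Energy Are Flat

The next lemma uses two graphs. Small total energy on the sparser graph makes a function constant over long distances. Small average energy on the denser graph then extends that constant to its infinite cluster.

**Lemma C.2.** *Let $U\subset\Theta$ be a neighborhood of $\xi$, and let $u_1\le u_2<\infty$ with $u_1w(\xi)>\lambda_c$. Let $\psi\in[0,1]^K$ and $\eta^{(1)},\eta^{(2)}\in[0,\infty)^K$ be random. Suppose that, with probability tending to one,*
$$|\psi_k-\psi_l|\le\eta_k^{(i)}+\eta_l^{(i)}$$
*for $i=1,2$ and all $x_k,x_l\in U$ such that $z_k,z_l$ are adjacent in $G(\xi,u_i)$. Suppose also that*
$$\|\eta^{(1)}\|^2=o_P(1),\qquad\|\eta^{(2)}\|^2=o_P(K).$$
*Then $\psi$ is flat on $\{k:x_k\in V,\ z_k\in\mathcal C(\xi,u_2)\}$ for some deterministic open rectangle $V\ni\xi$.*

*Proof.* An area-preserving diagonal map $D$ turns the two graphs into disc graphs with radii $r_i=\sqrt{u_iw(\xi)}$. We work in these coordinates. Take a square $S$ centered at $\sqrt K D\xi$, with side $\ell=c\sqrt K$. For small $c$ and $V$, eventually $RDV\subset S$, and the concentric square of side $5\ell$ lies in $RDU$.

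**Step 1: Good blocks.** Fix a large $L\ge2r_2$. Tile the plane by squares $B_y$ of side $L$, indexed by $y\in\mathbb Z^2$, so that the blocks with $y\in[N]^2$ cover $S$, where $N=\lceil\ell/L\rceil$. Let $B_y^+$ be the concentric square of side $3L$. Call $y$ *good* if:

1. the $r_1$-graph on $B_y$ has a component of diameter at least $L/2$;
2. each of the two graphs on $B_y^+$ has exactly one component of diameter at least $L/2$;
3. $B_y^+$ contains at most $10L^2$ points.

Write $\beta^9$ for the probability that a site is bad. By (P3), $\beta\to0$ as $L\to\infty$, so we may assume $\beta\le1/36$. Among any $m$ sites, at least $m/9$ have disjoint enlarged blocks. Hence all $m$ are bad with probability at most $\beta^m$.

For good $y\in[2N]^2$, choose a point in the component from condition 1, and let $\Psi_y$ be the value of $\psi$ there. Put $\Psi_y=0$ at bad sites. Let $H_y^{(i)}$ be the Euclidean norm of $\eta^{(i)}$ restricted to $B_y^+$. Then $\sum_y(H_y^{(i)})^2\le9\|\eta^{(i)}\|^2$.

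If $y,y'$ are good and $\|y-y'\|_\infty\le1$, condition 2 joins their chosen points by a simple $r_1$-path in $B_y^+$. Summing along it and using Cauchy–Schwarz gives
$$|\Psi_y-\Psi_{y'}|\le7LH_y^{(1)}.\tag{11}$$
If $y$ is good and a point $k$ in $B_y$ belongs to an infinite $r_2$-cluster, its component in $B_y^+$ has diameter at least $L-r_2\ge L/2$. The same argument gives
$$|\psi_k-\Psi_y|\le7LH_y^{(2)}.\tag{12}$$

**Step 2: Paths of good blocks.** Allow a step $(0,1)$ from a bad site, and steps $(\pm1,-1)$ from any site. Let $F_j(i)\ge j$ be the supremum of the heights in column $i$ that can be reached from row $j$.

By erasing loops, it suffices to consider self-avoiding paths. A path from row $j$ to $(i,j+h)$ with $d$ downward steps has $h+d$ upward steps, taken from distinct bad sites. There are at most $3^{h+2d}$ such paths. Therefore, for $h\ge0$,
$$\mathbb P(F_j(i)\ge j+h)\le\sum_{h'\ge h}\sum_{d\ge0}3^{h'+2d}\beta^{h'+d}\le2(3\beta)^h.\tag{13}$$
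By maximality, $(i,F_j(i))$ is good and $|F_j(i+1)-F_j(i)|\le1$. By (13), with probability tending to one, $F_j(i)\le2N$ for all $i,j\in[N]$.

Let $\omega_j$ be the oscillation of $\Psi$ along $\{(i,F_j(i)):i\in[N]\}$. For $y=(i,h)$, let $m_y$ count the indices $j$ with $F_j(i)=h$. Minkowski's inequality and (13) give $\mathbb Em_y^2\le C$. By (11) and Cauchy–Schwarz,
$$\sum_{j\le N}\omega_j\le7L\sum_{y\in[2N]^2}m_yH_y^{(1)}=O_P(N)\,\|\eta^{(1)}\|=o_P(N).\tag{14}$$
Exchanging the coordinates gives vertical paths, whose oscillations $\omega_i'$ satisfy the same bound.

**Step 3: Averaging.** Call $(i,j)\in[N]^2$ *exceptional* unless it lies on both the $j$th horizontal path and the $i$th vertical path. By (13), the number $Z$ of exceptional sites satisfies $\mathbb EZ\le12\beta N^2$. If none of $(i,j)$, $(i',j)$ and $(i',j')$ is exceptional, then
$$|\Psi_{(i,j)}-\Psi_{(i',j')}|\le\omega_j+\omega'_{i'}.$$
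Average over the four indices and use (14). This yields a random $c_*\in[0,1]$ with
$$\sum_{y\in[N]^2}|\Psi_y-c_*|\le3Z+o_P(N^2).$$

Also, $\sum_{y\in[N]^2}H_y^{(2)}\le3N\|\eta^{(2)}\|=o_P(N^2)$. The number $Z'$ of points in bad blocks of $[N]^2$ satisfies $\mathbb EZ'\le N^2(L^4+L^2)^{1/2}\beta^{9/2}$. By (12), the sum of $|\psi_k-c_*|$ over the points of $S$ in infinite $r_2$-clusters is at most
$$30L^2Z+Z'+o_P(K).$$
For large $K$, the first two terms have expectation at most $C\beta\ell^2$, with $C$ independent of $L$. Let $K\to\infty$ and then $L\to\infty$. ∎

**Lemma C.3.** *Let $\Omega\subset\Theta$ be nonempty, open and convex. Let $\mathcal M\subset[K]$ have a density $g$ that is positive and continuous on $\Omega$ and zero elsewhere. Suppose that for every $\varepsilon\in(0,1/3)$ and $\xi\in\Omega$, there are an open rectangle $V$ with $\xi\in V\subset\Omega$ and a set $A_V\subset\mathcal M$ such that $\psi$ is flat on $A_V$ and $A_V$ has density at least $(1-\varepsilon)g$ on $V$. Then $\psi$ is flat on $\mathcal M$.*

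*Proof.* Choose a compact convex $\Lambda\subset\Omega$ with $|\Omega\setminus\Lambda|\le\varepsilon$. Cover it by finitely many such rectangles, each meeting $\Lambda$. If $V$ and $V'$ intersect, then
$$|A_V\cap A_{V'}|\ge(1-2\varepsilon)K\int_{V\cap V'}g-o_P(K).$$
The constants approximating $\psi$ on these two sets therefore differ by $o_P(1)$. Since $\Lambda$ is connected, $\psi$ is flat on the union of the $A_V$. This union omits at most $2\varepsilon K+o_P(K)$ elements of $\mathcal M$. Let $\varepsilon\to0$. ∎

### C.3 The Mobile Tasks

Assume the hypotheses of Theorem 3.3. Since $b\ge a$, we have $bw>\lambda_c$ on $\Omega$. Define the mobile tasks and the nearest task by
$$\mathcal M=\{k:x_k\in\Omega,\ z_k\in\mathcal C(x_k,b)\},\qquad\nu(x)=\arg\min_k\|x_k-x\|_x.$$

**Lemma C.4.** *The set $\mathcal M$ has density $g$. Moreover, $\mathbf 1\{\nu(x)\in\mathcal M\}\,dx$ converges weakly to $g^\circ(x)\,dx$ in probability.*

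*Proof.* The library becomes dense, so $x_{\nu(x)}\to x$ locally uniformly. Since $\partial\Omega$ has zero area, this and the law of large numbers settle the case $b=\infty$, as well as the complement of $\Omega$.

Now let $b<\infty$, $\xi\in\Omega$ and $\delta\in(0,b)$. For all $x$ sufficiently near $\xi$,
$$\mathcal C(\xi,b-\delta)\subset\mathcal C(x,b)\subset\mathcal C(\xi,b+\delta).\tag{15}$$
By (P1), the densities of the two outer sets tend to $g(\xi)$ as $\delta\to0$. Partitioning compact subsets of $\Omega$ into small rectangles proves the first claim.

For $z\in\mathbb R^2$, consider the Poisson points whose $\|\cdot\|_\xi$-distance to $z$ is at most $1+\delta$ times the minimum. Let $W^-(z)$ indicate that all of them lie in $\mathcal C(\xi,b-\delta)$. Let $W^+(z)$ indicate that at least one lies in $\mathcal C(\xi,b+\delta)$. For $x$ in a small rectangle about $\xi$ and large $K$,
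$$W^-(Rx)\le\mathbf 1\{\nu(x)\in\mathcal M\}\le W^+(Rx).$$
By the ergodic theorem, the averages of these bounds over rectangles converge to $\mathbb EW^\pm(0)$.

The point nearest the origin is almost surely unique. By (P1), the points whose membership in $\mathcal C(\xi,u)$ changes at $u=b$ have intensity zero, so almost surely there are none. It follows that $\mathbb EW^\pm(0)\to\theta^\circ(bw(\xi))$ as $\delta\to0$, and also that $\theta^\circ$ is continuous on $(\lambda_c,\infty)$. The same partition argument proves the second claim. ∎

## D PROOFS IN SECTION 3.2

### D.1 The First Round

**Lemma D.1.** *Under the hypotheses of either theorem and for either start:*

*(i) $x_{J_1}-X\to0$ in probability.*

*(ii) If $\Delta\in[0,1]^K$ is determined by the library and $\mathcal P$, and $\sum_k\Delta_k=o_P(K)$, then $\Delta_{J_1}\to0$ in probability.*

*(iii) For an unseen start with $n/K\to\infty$, we have $\mathbb P(J_1=\nu(X))\to1$.*

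*Proof.* In all cases, (8) gives $Y_0-X\to0$ in probability.

**Seen start.** The pair $(x_{J_1},s^{(0)})$ has the same law as $(X,s^{(0)})$, and $J_1$ is uniform given the library and $\mathcal P$. This proves (i) and (ii).

**Unseen start with $n=O(K)$.** Put $\rho_{\rm unif}=\int P_x\,dx$ and $\rho_K=K^{-1}\sum_kP_k$. Fix $\varepsilon>0$. For some $\eta>0$ and all large $n$, the initial prompt $s$ satisfies $\hat x\in[\eta,1-\eta]^2$ with probability at least $1-\varepsilon$. For such a prompt, $N_1\ge\eta N_0-1$ and $N_0\ge\eta N_1-1$, so
$$N_0,N_1\ge cn.\tag{16}$$
Consequently,
$$\log\frac{P_{\hat x}(s)}{P_x(s)}=N_0\,\mathrm{kl}(\hat p\|p)+N_1\,\mathrm{kl}(\hat q\|q)$$
is at least $cn\|x-\hat x\|^2$ everywhere, and at most $Cn\|x-\hat x\|^2$ near $\hat x$. The first bound gives $\rho_{\rm unif}(s)\le CP_{\hat x}(s)/n$.

The number of tasks within $A/\sqrt n$ of $\hat x$ is binomial with mean $\pi A^2K/n$. For a large fixed $A$, it is at least $K/n$ with probability at least $1-\varepsilon$, by Chebyshev's inequality. On this event, $\rho_K(s)\ge e^{-CA^2}P_{\hat x}(s)/n$.

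Thus $\rho_{\rm unif}(s^{(0)})/\rho_K(s^{(0)})=O_P(1)$, a version of the coverage bound of Anonymous (2026). Any event determined by the library, $\mathcal P$, $s^{(0)}$ and $J_1$ whose probability vanishes for a seen start therefore has vanishing probability for an unseen start. Apply this to $x_{J_1}-Y_0$ and to $\Delta_{J_1}$.

**Unseen start with $n/K\to\infty$.** Fix $X=x$, and set
$$v_k=\sqrt K(x_k-x),\qquad L_K(v)=\frac Kn\log\frac{P_{x+v/\sqrt K}(s^{(0)})}{P_x(s^{(0)})}.$$
The function $L_K$ is concave and vanishes at $0$. Its gradient there is $O_P(\sqrt{K/n})$, because $M_0,M_1=O_P(\sqrt n)$. By Taylor expansion and (8), $L_K(v)\to-\|v\|_x^2/2$ in probability, uniformly on bounded sets.

Let $r_1<r_2$ be the two smallest values of $\|v_k\|_x$. The points $v_k$ converge in law to a unit Poisson process. Given $\varepsilon$, we can therefore choose $\delta>0$ such that, with probability at least $1-\varepsilon$ for large $K$,
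$$r_2\le1/\delta,\qquad r_2^2-r_1^2\ge8\delta,\qquad\sup_{\|v\|_x\le1/\delta}\big|L_K(v)+\|v\|_x^2/2\big|\le\delta.$$
On this event, $L_K(v_{\nu(x)})\ge-r_1^2/2-\delta$, while $L_K\le-r_1^2/2-3\delta$ on the ellipse $\|v\|_x=r_2$. Concavity along rays gives, for $k\ne\nu(x)$,
$$L_K(v_k)-L_K(v_{\nu(x)})\le-2\delta\|v_k\|_x/r_2\le-\delta-\delta^2\|v_k\|_x.$$
Since $n/K\to\infty$ and $\mathbb E\sum_k(1+\|v_k\|)e^{-\|v_k\|_x}\le C$, we obtain
$$\sum_{k\ne\nu(x)}\alpha_k(s^{(0)})\,(1+\|v_k\|)=o_P(1).\tag{17}$$
Integrating the resulting probabilities over $x$ proves (iii) and shows that $\sqrt K\|X-x_{\nu(X)}\|$ is tight. This gives (i). Finally, for every $A$,
$$\mathbb E\Delta_{\nu(X)}\le\frac{\pi A^2}K\,\mathbb E\sum_k\Delta_k+\mathbb P\big(\sqrt K\|X-x_{\nu(X)}\|>A\big),$$
which gives (ii). ∎

**Remark D.2.** By (17), the posterior mean is within $O_P(K^{-1/2})$ of $x$. Together with (8), this shows that $f_K^*-f^*_{\rm unif}=O_P(K^{-1/2})$ on a fresh prompt when $n/K\to\infty$.

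### D.2 Many Rounds

Write $\psi\approx\psi'$ if $\sum_k|\psi_k-\psi_k'|=o_P(K)$. Since $Q$ is doubly stochastic, applying $Q^t$ preserves this relation and preserves coordinate sums. Fix a Lipschitz function $\varphi:[0,1]^2\to[0,1]$, and identify it with the vector $(\varphi(x_k))_k$.

**Proposition D.3.** *Under the hypotheses of Theorem 3.3,*
$$Q^t\varphi\approx\varphi\,\mathbf 1_{\mathcal M^c}+\langle\varphi\rangle\,\mathbf 1_{\mathcal M},\qquad\langle\varphi\rangle:=\frac{\int\varphi g}{\int g}.$$
*The second term is omitted if $\Omega$ is empty.*

*Proof.* **Step 1: Tasks outside $\Omega$ are retained.** Suppose $aw(\xi)<\lambda_c$. Choose $\max(a,0)<u<u'$ with $u'w(\xi)<\lambda_c$, and take $U$ from Lemma C.1. Let $D_k$ be the diameter of the cluster of $z_k$ in $G(\xi,u')$, and let $\zeta_k$ be its lexicographically first point. We have
$$\max_kD_k=O_P(\log K),\qquad\Xi:=\sum_{k,l}\big(D_k+D_l+\|z_k-z_l\|\big)^2e^{-\|z_k-z_l\|^2}=O_P(K).$$
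To see this, enlarge the index set to $\mathcal P\cap[0,2\sqrt K]^2$ and apply the Mecke formula. The first bound then follows from (P2). For the second, use symmetry in $k,l$ and Cauchy–Schwarz. The cluster diameter of an added point has a finite fourth moment, and $\sum_{z\in\mathcal P}(1+\|z\|^2)e^{-\|z\|^2}$ has a finite second moment.

Let $\chi$ be Lipschitz on $\mathbb R^2$ with compact support in $U$, and put $\psi_k=\chi(\zeta_k/R)$. Then $\psi\approx\chi$, and with probability tending to one, $\psi_k=0$ whenever $x_k\notin U$. On this event, every pair with $\psi_k\ne\psi_l$ has an endpoint in $U$ and is not an edge of $G(\xi,u')$. By (5) and (10),
$$\mathcal E(\psi)\le Ce^{-un/K}\,\Xi/R^2+CK^2e^{-cn}.$$
Hence (6) gives
$$\frac1K\|Q^t\psi-\psi\|^2\le O_P\Big(\frac nK\cdot\frac tn\,e^{-un/K}\Big)+CtKe^{-cn}=o_P(1).$$
Here we used $u>a$ and $\log(tK)=o(n)$. Thus $Q^t\chi\approx\chi$.

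Now take $0\le\chi\le1$ with $\chi=1$ on a rectangle $V\ni\xi$, and apply this conclusion to both $\chi$ and $\chi\varphi$. Since
$$0\le Q^t\varphi-Q^t(\chi\varphi)\le1-Q^t\chi,$$
we obtain $Q^t\varphi\approx\varphi$ on the tasks in $V$. Covering compact subsets of $\{aw<\lambda_c\}$ proves this on all tasks outside $\Omega$, because $\{aw=\lambda_c\}$ has zero area.

**Step 2: Tasks in finite clusters are retained.** This step is needed only if $b<\infty$. Fix $\xi\in\Omega$ and $\delta\in(0,b)$. Apply Lemma C.1 with $u=b+\delta/2$ and $u'=b+\delta$, and shrink $U$ so that $U\subset\Omega$ and (15) holds there.

Start the chain $Q$ from the uniform law. Given $\mathcal P$, the probability that one of its first $t$ steps moves from a task in $U$ along a non-edge of $G(\xi,u')$ is at most
$$\frac tK\sum_{k,l}\big(e^{-un/K-\|z_k-z_l\|^2}+e^{-cn}\big)=O_P(te^{-un/K})+tKe^{-cn}=o_P(1).$$

Let $V$ be a rectangle with closure in $U$. By the ergodic theorem, all but $o_P(K)$ of the tasks in $V$ with $z_k\notin\mathcal C(\xi,u')$ have cluster diameter at most $\sqrt R$. For large $K$, these clusters lie in $RU$. Unless a move of the above kind occurs, the chain stays in its initial cluster, on which $\varphi$ varies by $O(R^{-1/2})$. Thus $Q^t\varphi\approx\varphi$ on these tasks.

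By (15), the remaining tasks of $\mathcal M^c$ in $V$ number at most
$$K|V|\big[\theta((b+\delta)w(\xi))-\theta((b-\delta)w(\xi))\big]+o_P(K).$$
By (P1), the bracket can be made arbitrarily small at each $\xi$. Cover a compact subset of $\Omega$ by finitely many such rectangles, and refine them into disjoint ones. Together with Step 1, this gives $Q^t\varphi\approx\varphi$ on $\mathcal M^c$.

**Step 3: Mobile tasks mix.** Let $\psi=Q^t\varphi$. By (5) and (6), its local energies satisfy $\sum_ke_k\le K/t$. Fix $\xi\in\Omega$ and $\varepsilon\in(0,1/3)$. Choose finite numbers with
$$u_1<u_1'<a,\qquad u_1\le u_2<u_2'<b,$$
$$u_1w(\xi)>\lambda_c,\qquad\theta(u_2w(\xi))>(1-\varepsilon)g(\xi).$$
Put $\eta_k^{(i)}=(e^{u_i'n/K}e_k)^{1/2}$. By (7) and (9), the edge inequalities of Lemma C.2 hold near $\xi$. By (3) and $K\le n$,
$$\|\eta^{(1)}\|^2\le\frac nt\,e^{u_1'n/K}\to0,\qquad\frac1K\|\eta^{(2)}\|^2\le\frac1t\,e^{u_2'n/K}\to0.$$
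Therefore $\psi$ is flat on $A_V=\{k:x_k\in V,\ z_k\in\mathcal C(\xi,u_2)\}$ for some open rectangle $V\ni\xi$. After shrinking $V$, this set is contained in $\mathcal M$ and has density at least $(1-\varepsilon)g$ on $V$. Lemmas C.3 and C.4 show that $\psi$ is flat on $\mathcal M$.

Finally, $\sum_k\psi_k=\sum_k\varphi(x_k)$, and $\psi\approx\varphi$ on $\mathcal M^c$. The averages of $\psi$ and $\varphi$ over $\mathcal M$ thus differ by $o_P(1)$. By Lemma C.4, they converge to $\langle\varphi\rangle$. ∎

**Proposition D.4.** *Suppose $n\to\infty$ and $n=O(K)$. If $t/n\to0$, then $Q^t\varphi\approx\varphi$. If $t/n\to\infty$, then $Q^t\varphi\approx\int_\Theta\varphi$.*

*Proof.* For the first claim, approximation in $L^1$ lets us assume that $\varphi$ is supported in some $[\eta,1-\eta]^2$. The posterior mean minimizes squared error, so (5) gives
$$\mathcal E(\varphi)\le\sum_k\mathbb E_{P_k}\big(\varphi(x_k)-\varphi(\hat x)\big)^2.$$
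If $x_k\in[\eta,1-\eta]^2$, its summand is at most $C/n$ by (8). Otherwise, the difference vanishes unless $\hat x\in[\eta,1-\eta]^2$. In that case (16) bounds it by $C(|M_0|+|M_1|)/n$, and $\mathbb EM_i^2\le n$ for every task. Hence $\mathcal E(\varphi)\le CK/n$, and (6) proves the claim.

For the second claim, put $\psi=Q^t\varphi$ and $m=\min(n,K)$. Exchangeability of the library and (6) give
$$\mathbb E\sum_{k\le m}e_k\le m/t\to0.$$
Realize the first $m$ tasks as in Section C.1, with $m$ in place of $K$, and draw the other tasks independently. Fix $\xi$ and a large $u$. Among these $m$ tasks, neighbors in $G(\xi,u)$ near $\xi$ satisfy $n\|x_k-x_l\|^2\le Cn/m=O(1)$. Lemma B.2 therefore gives $O_{kl}\ge c$.

By (7), Lemma C.2 applies with $u_1=u_2=u$ and $\eta^{(1)}_k=\eta^{(2)}_k=\sqrt{e_k/c}$. Since $\theta(uw(\xi))\to1$ as $u\to\infty$, Lemma C.3 with $\Omega=\Theta$ and $g=1$ shows that $\psi$ is flat on $[m]$, with normalization $m$. By exchangeability, $\mathbb E|\psi_1-\psi_2|\to0$, so $\psi$ is also flat on $[K]$. Its average equals that of $\varphi$, which converges to $\int\varphi$. ∎

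### D.3 Proofs of Theorems 3.2 and 3.3

It suffices to test against products $\chi(x)\varphi(y)$ of Lipschitz functions with values in $[0,1]$. Put $\tilde\varphi_k=\mathbb E_{P_k}\varphi(\hat x)$. By (8), $\tilde\varphi\approx\varphi$. By Lemma 3.1, conditionally on the library and $\mathcal P$,
$$\mathbb E[\chi(X)\varphi(Y_t)]=\mathbb E\big[\chi(X)\,(Q^{t-1}\tilde\varphi)_{J_1}\big].\tag{18}$$
Replacing $t$ by $t-1$ changes none of the assumed limits. By Lemma D.1(ii), we may replace $Q^{t-1}\tilde\varphi$ in (18) by its approximation in Proposition D.3 or D.4, with error $o_P(1)$. Theorem 3.2 then follows from Lemma D.1(i).

For Theorem 3.3, the same argument shows that (18) equals
$$\mathbb E\Big[\chi(X)\big(\varphi(X)\mathbf 1\{J_1\notin\mathcal M\}+\langle\varphi\rangle\mathbf 1\{J_1\in\mathcal M\}\big)\Big]+o_P(1).$$
For a seen start, replace $X$ by $x_{J_1}$ and use that $J_1$ is uniform. For an unseen start, replace $J_1$ by $\nu(X)$ using Lemma D.1(iii). In both cases, Lemma C.4 gives the limit
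$$\int_\Theta\chi(x)\big[(1-\gamma(x))\varphi(x)+\gamma(x)\langle\varphi\rangle\big]\,dx.$$
This is (4). Since $\max w=4$, the set $\Omega$ is empty exactly when $a\le\lambda_c/4$, which gives part (i). ∎

## E PROOF OF PROPOSITION 3.5

(i) Under $f_K^*$ and a seen start, every prompt has law $K^{-1}\sum_kP_k$. By the chain rule for KL divergence, $\mathcal R(f)$ is the divergence between the two laws of the continuation up to $\sigma$, averaged over such a prompt. The next prompt is a function of that continuation. Data processing and the chain rule over rounds therefore bound the divergence between the two laws of $(X,s^{(0)},\dots,s^{(t)})$ by $t\mathcal R(f)$. Pinsker's inequality gives the claim.

(ii) Generate the first $n$ tokens as in pretraining. Then, independently with probability $\delta$, redraw the task uniformly from the library before continuing. Let $f$ return the conditional next-token probabilities of this process.

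After any prompt of length $n$, its continuation law is at least $1-\delta$ times that of $f_K^*$. Hence $\mathcal R(f)\le-\log(1-\delta)$. Under self-prompting, each round redraws the task with probability $\delta$. Conditionally on at least one redraw, $s^{(t)}$ is independent of $X$. The probability of no redraw is $(1-\delta)^t$. ∎
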